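# The value of known moments for density estimation under long memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

For independent data, reweighting a kernel density estimate to reflect known moments reduces its error only in a second order term. It is shown that under long memory the same information changes the rate of convergence. The processes considered include causal moving averages, observed with or without independent noise, with memory exponent $D\in(0,1)$, integer Sobolev smoothness $s$ and $2s$ bounded moments. Over this class the minimax mean integrated squared error, given the first $q$ moments, is of order $n^{-2s/(2s+1)}+n^{-D\min(q+1,s)}$. The rate is attained without knowledge of $D$, and no other $q$ moment functions of polynomial growth give a better one. For moving averages with a smooth, rapidly decreasing innovation density and $(q+1)D<1$, generalised empirical likelihood weights reduce the long-memory part of the squared error to order $n^{-(q+1)D}$ if and only if the density is normal. Unless the log-density is a polynomial they leave it at order $n^{-D}$, and they can increase it.

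**Keywords:** weighted kernel density estimation, moment conditions, long-range dependence, Appell polynomials, minimax rates.

**JEL Classification:** C14, C22

**AMS subject classification:** 62G07, 62G20, 62M10

## 1 Introduction

Slowly decaying autocorrelations are common in economic, financial and geophysical series, and they make the marginal distribution of a series hard to estimate. Let $X_1,\ldots,X_n$ be observations on a real-valued stationary process with marginal density $f$. The Rosenblatt–Parzen kernel density estimator (KDE) is

$$\hat f(x;h)=n^{-1}\sum_{t=1}^nK_h(x-X_t),\qquad K_h(x)=h^{-1}K(x/h).\tag{1}$$

Suppose that the moments $m_l=\mathrm E X_0^l$ are known for $l\le q$, so that

$$\mathrm E\,g(X_0)=0,\qquad g(x)=(x-m_1,\ldots,x^q-m_q)^{\mathsf T}.\tag{2}$$

Chen (1997) incorporates such conditions in (1) through empirical likelihood weights. Oryshchenko and Smith (2013), henceforth OS, use the whole generalised empirical likelihood (GEL) family; see also Oryshchenko and Smith (2019). For independent data they find that the mean integrated squared error (MISE) falls by about $C_{ivar}/n$, where $C_{ivar}=\int g^{\mathsf T}\Omega^{-1}g\,f^2$ and $\Omega=\mathrm E\,gg^{\mathsf T}$. This gain is common to all members of the family and is asymptotically negligible relative to the MISE. OS mention that their method might be carried over to long-range dependent data through the frequency domain empirical likelihood of Nordman and Lahiri (2006).

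Under long memory there is much more to be gained. For moving averages with autocovariances of order $k^{-D}$, Hall and Hart (1990) show that the MISE of (1) contains a term of order $n^{-D}$ which the choice of bandwidth does not remove. This paper asks whether finitely many known moments can improve that rate, what the best possible improvement is, and whether GEL weights deliver it.

The closest earlier work concerns the empirical process. Ho and Hsing (1996) and Wu (2003) expand it in terms of successive orders $n^{-D/2},n^{-D},\ldots$. The first one or two terms are known to cancel when the data are centred or standardised; see Beran and Ghosh (1991), Kulik (2009), Koul and Surgailis (2010), and Lorek and Kulik (2011), who conjecture a similar effect for a kernel estimator. To our knowledge, neither an arbitrary number of known moments, nor optimality, nor GEL reweighting has been treated in this literature.

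For the class of processes defined in section 2, with integer smoothness $s$, we show that the minimax MISE given (2) is of order

$$n^{-2s/(2s+1)}+n^{-D\min(q+1,\,s)}.\tag{3}$$

Each of the first $s-1$ moments therefore multiplies the long-memory term by $n^{-D}$, and further moments do not improve the rate.

Section 3 obtains the exact order and limit distribution of the long-memory error of the GEL-based KDE for moving averages with smooth innovations. GEL extracts the full value of the moments only when $f$ is normal. Section 4 constructs an estimator which attains (3) and gives the matching lower bound. Section 5 concludes. Proofs are in the Supplement.

In what follows $\|\cdot\|$ is the norm of $L^2(\mathbb R)$, $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and $\mathrm E_nF=n^{-1}\sum_tF(X_t)$ with $n\ge2$. The standard normal density is $\phi$, and $\phi_\sigma(x)=\phi(x/\sigma)/\sigma$. The coefficient of $z^l$ in a formal power series is denoted by $[z^l]$. Positive constants $c$ and $C$ may change from line to line.

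## 2 Rosenblatt–Parzen estimator under long memory

Let $\eta_t$, $t\in\mathbb Z$, be i.i.d. random elements, let $\mathscr F_t=\sigma(\eta_t,\eta_{t-1},\ldots)$, and let

$$X_t=\mu+\sum_{j\ge0}\xi_j(\eta_{t-j}),\qquad \mathrm E\,\xi_j(\eta_0)=0,\qquad\sum_j\mathrm E\,\xi_j(\eta_0)^2<\infty.\tag{4}$$

For $k\ge0$ put

$$U_{t,k}=\sum_{j\ge k}\xi_j(\eta_{t-j})=\mathrm E[X_t\mid\mathscr F_{t-k}]-\mu,\qquad N_{t,k}=X_t-U_{t,k}.$$

Thus $U_{t,k}$ is the centred $k$-step forecast, and $N_{t,k}$ is independent of $\mathscr F_{t-k}$. Let $\chi$ and $\chi_k$ be the characteristic functions of $X_0$ and $N_{0,k}$. By independence, $|\chi|\le|\chi_{k+1}|\le|\chi_k|$.

Fix integers $s,k_0\ge1$, and constants $D\in(0,1)$ and $L>0$.

**Assumption 1** (a) $X_t$ has the form (4) with $|\mu|\le L$; (b) $\|U_{0,k}\|_{2s}\le L(1+k)^{-D/2}$ for all $k\ge0$; and (c) $\int(1+u^2)^s|\chi_{k_0}(u)|^2du\le L^2$.

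Let $\mathscr P$ be the class of processes satisfying Assumption 1. Part (b) bounds the strength of the memory. Part (c) says that some forecast error, and hence $X_0$, has a density with $s$ square integrable derivatives.

**Example 1** Let $X_t=\mu+\sum_{j\ge0}a_j\varepsilon_{t-j}$, where $|a_j|\le C(1+j)^{-(1+D)/2}$ and the $\varepsilon_t$ are i.i.d. and centred with $2s$ moments. Fractional ARIMA processes are of this form. For large $L$, part (b) follows from Burkholder's inequality. Part (c) holds for large $k_0$ and $L$ if infinitely many $a_j$ are non-zero and the characteristic function of $\varepsilon_0$ decays at some polynomial rate. Sums of independent processes of this kind are also covered, with or without added i.i.d. noise having $2s$ moments. □

Let $M(z)=\sum_lm_lz^l/l!$ be the formal moment generating function, truncated if higher moments do not exist. The Appell polynomials $A_l$ of $f$ and their sample averages are defined by

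$$\sum_lA_l(x)z^l=\frac{e^{zx}}{M(z)},\qquad Y_l=\mathrm E_nA_l,\qquad Y(z)=\sum_lY_lz^l.\tag{5}$$

Then $A_0=1$, and $A_l'=A_{l-1}$ and $\mathrm EA_l(X_0)=0$ for $l\ge1$. For instance, $Y_1=\bar X-\mu$.

The Supplement shows that, up to smoothing and a remainder, $\hat f$ behaves as

$$f-Y_1f'+Y_2f''-Y_3f'''+\cdots,\tag{6}$$

with $Y_l=O_p(n^{-lD/2})$ as long as $lD<1$. Moment information matters because, given (2), the variables $Y_1,\ldots,Y_q$ are *observed*.

## 3 GEL-based KDE

Let $q\ge1$. Let the carrier $\rho$ be concave on an open interval containing zero, with $\rho'(0)=\rho''(0)=-1$, and put $w=-\rho'$. If $\hat\lambda$ maximises $\mathrm E_n\rho(\lambda^{\mathsf T}g)$, the GEL-based KDE of OS is

$$\tilde f_\rho(x)=\sum_{t=1}^n\hat\pi_tK_h(x-X_t),\qquad\hat\pi_t=\frac{w(\hat\lambda^{\mathsf T}g(X_t))}{\sum_{i=1}^nw(\hat\lambda^{\mathsf T}g(X_i))}.\tag{7}$$

Empirical likelihood (EL), exponential tilting (ET) and continuous updating (CUE) have $w(v)=1/(1-v)$, $e^v$ and $1+v$, respectively.

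**Assumption 2** (a) $X_t=\mu+\sum_{j\ge0}a_j\varepsilon_{t-j}$, with $a_0\ne0$ and $a_j\sim c_aj^{-\beta}$, where $c_a>0$, $\beta=(1+D)/2$ and $0<D<1$; (b) the $\varepsilon_t$ are i.i.d. with mean zero, variance one and a density in the Schwartz class; (c) $\rho$ is $q+3$ times continuously differentiable near zero; and (d) $K\in L^1\cap L^2$, $\int K=1$, and $h$ is non-random with $h\log^2n\to0$ and $nh\to\infty$.

Part (b) allows any standardised finite normal mixture, and implies that $f$ is a Schwartz function.

### 3.1 Order and limit distribution

If $f'=-\ell f$ for a polynomial $\ell$ of degree $\nu$, put $J=\lfloor q/\nu\rfloor+1$. Otherwise put $J=1$. Since $\nu=1$ exactly when $f$ is normal,

$$J=q+1\ \text{ if $f$ is normal},\qquad J\le q\ \text{ otherwise}.$$

For a Schwartz function $e$, let $Qe=e-Pf$, where $P$ is the unique polynomial of degree at most $q$ such that $\int x^l\,Qe(x)\,dx=0$ for $0\le l\le q$. Define

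$$b=Q(-f')\ \text{ if }J=1,\qquad b=Q(\ell^Jf)\ \text{ if }J\ge2.$$

The definition of $J$ ensures that $b\neq0$. Finally, with $w^{-1}$ the local inverse of $w$, let

$$\psi(y)=-w^{-1}(1/y),\qquad W_n=[z^J]\,\psi(Y(z)).\tag{8}$$

For EL, ET and CUE, $\psi(y)$ equals $y-1$, $\log y$ and $1-1/y$. In every case $\psi(1)=0$ and $\psi'(1)=1$, so $W_n$ is $Y_J$ plus a polynomial in $Y_1,\ldots,Y_{J-1}$.

For $lD<1$ define the Hermite variables

$$Z_l=\frac{c_a^l}{l!}I_l(\varphi_l),\qquad \varphi_l(x_1,\ldots,x_l)=\int_0^1\prod_{i=1}^l(t-x_i)_+^{-\beta}dt,$$

where the $I_l$ are multiple Wiener–Itô integrals with respect to a single Brownian motion.

**Theorem 1** *If Assumption 2 holds, then with probability approaching one $\hat\lambda$ exists and all $\hat\pi_t$ are positive. In $L^2(\mathbb R)$,*

$$\tilde f_\rho=K_h*f+W_nb+o_p(n^{-JD/2})+O_p((nh)^{-1/2}),\tag{9}$$

*and $W_n=O_p(n^{-JD/2}+n^{-1/2}\log n)$. If $JD<1$, then*

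$$n^{JD/2}W_n\xrightarrow{d}W=[z^J]\,\psi\Big(1+\sum_{l=1}^JZ_lz^l\Big),$$

*and $W$ has a density. If, in addition, $\|K_h*f-f\|^2+(nh)^{-1}=o(n^{-JD})$, then*

$$n^{JD}\|\tilde f_\rho-f\|^2\xrightarrow{d}W^2\|b\|^2,$$

*and the limit is almost surely positive.* □

The last condition holds for a second order kernel with $h\asymp n^{-1/5}$ when $JD<4/5$. It can be met with a higher order kernel whenever $JD<1$.

The special role of the normal density has a simple explanation. Reweighting multiplies the estimate by a function, whereas by (6) long memory adds derivatives of $f$ to it. For the normal density, the first $q$ derivatives are products of $f$ with polynomials of degree at most $q$, and so can be removed by the weights.

### 3.2 Examples

**Example 2** Let $f=\phi$. Then $b=\mathrm{He}_{q+1}\phi$, where $\mathrm{He}_{q+1}$ is the monic Hermite polynomial. For EL, $(q+1)!\,W_n$ is the sample mean of $\mathrm{He}_{q+1}(X_t)$. For ET it is the difference between the sample and population cumulants of order $q+1$.

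Suppose that only the mean is known and $D<1/2$. Then

$$W=Z_2-k_\rho Z_1^2,\qquad k_\rho=1+\rho'''(0)/2.$$

In OS the constant $k_\rho$, which is $0$ for EL, $1/2$ for ET and $1$ for CUE, multiplies a higher order bias. Here it enters the leading term. The mean of the limit law of the integrated squared error is proportional to $\mathrm EW^2$, and for every $D\in(0,1/2)$,

$$\mathrm EW^2_{ET}<\mathrm EW^2_{EL}<\mathrm EW^2_{CUE}.\tag{10}$$

The value of $k_\rho$ which minimises $\mathrm EW^2$ lies between $1/3$ and $\sqrt2/4\approx0.354$. □

**Example 3** Let $f$ be non-normal with variance $\sigma^2$, and let only the mean be known. Take a second order kernel, $h\asymp n^{-1/5}$ and $D<4/5$. Then, for every carrier,

$$\frac{\|\tilde f_\rho-f\|^2}{\|\hat f-f\|^2}\xrightarrow{p}1+\frac{C_{ivar}-\|f\|^2}{\sigma^2\|f'\|^2},\qquad C_{ivar}=\sigma^{-2}\int(x-\mu)^2f^2(x)\,dx.\tag{11}$$

The constant which measures the gain under independence appears here as a loss. Imposing the correct mean increases the error at first order exactly when $C_{ivar}>\|f\|^2$. This occurs for some moving averages with two-component normal mixture innovations. □

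## 4 Moment-matched KDE

### 4.1 The estimator

Expansion (6) suggests applying an inverse differential operator to $\hat f$ instead of reweighting it. Let $q\ge0$ and $r=\min(q+1,s)$. Define $\gamma_l=[z^l]\,Y(z)^{-1}$ for $l<r$, that is, $\gamma_0=1$ and $\gamma_l=-\sum_{i=1}^lY_i\gamma_{l-i}$. Put

$$\Delta=\max_{1\le l<r}|Y_l|^{1/l},\qquad h_0=n^{-1/(2s+1)},\qquad\hat h=\max(h_0,\Delta),$$

with $\Delta=0$ if $r=1$. Let $K$ have a smooth even Fourier transform $\kappa$, with $0\le\kappa\le1$, $\kappa=1$ on $[-1/2,1/2]$ and $\kappa=0$ outside $[-1,1]$. The estimator is

$$\check f(x)=\sum_{l=0}^{r-1}(-1)^l\gamma_l\,\hat f^{(l)}(x;\hat h).\tag{12}$$

With known mean and variance and $s\ge3$, for example, $\check f=\hat f+Y_1\hat f'+(Y_1^2-Y_2)\hat f''$.

Equation (12) is a Gram–Charlier type correction of $\hat f$. Its Fourier transform near zero shows that $\int x^l\check f=m_l$ exactly for $l<r$. Other ways of imposing moments on a KDE are given by Jones (1991) and Hall and Presnell (1999). If a non-negative estimate is needed, taking the positive part does not increase the error.

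**Theorem 2** *There is a constant $C$, depending only on $s,D,L,k_0$, such that*

$$\sup_{\mathscr P}\mathrm E\|\check f-f\|^2\le C\left(n^{-2s/(2s+1)}+n^{-rD}\right).$$ □

The estimator does not use $D$, $L$ or $k_0$. The discrepancy $\Delta$ between the sample and known moments supplies the extra smoothing that strong memory requires.

### 4.2 Lower bound

The next result allows the powers of $x$ to be replaced by arbitrary moment functions. Let $\mathscr P_\infty$ consist of the members of $\mathscr P$ for which all moments of $X_0$ are finite.

**Theorem 3** *There are constants $L_0=L_0(s)$ and $c=c(q,s)>0$ with the following property. Let $L\ge L_0$, and let $g:\mathbb R\to\mathbb R^q$ be any measurable function of at most polynomial growth. Then every estimator $T_n$ which is a function of $X_1,\ldots,X_n$ and of the true value of $\int gf$ satisfies*

$$\sup_{\mathscr P_\infty}\mathrm E\|T_n-f\|^2\ge c\left(n^{-2s/(2s+1)}+n^{-rD}\right).$$ □

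Theorems 2 and 3 establish (3), and show that in terms of rate the first $q$ power moments are the best $q$ expectations to know. With $s=4$ and $D=1/4$, for instance, the minimax rates for $q=0,1,2,3$ are $n^{-1/4}$, $n^{-1/2}$, $n^{-3/4}$ and $n^{-8/9}$. The last is the rate for independent data.

The proof of Theorem 3 uses only moving averages observed with independent noise. No lower bound is claimed for narrower models, such as noiseless invertible moving averages, whose dynamics can be exploited; cf. Schick and Wefelmeyer (2007) for the short-memory case.

## 5 Conclusions

For the long-memory processes considered here, known moments have a first order value, given by (3). A linear combination of derivatives of the KDE realises this value without a model for the dependence. For smooth moving averages, GEL reweighting removes all of the first $q$ long-memory terms only when the density is normal, and the choice of carrier can then affect the limit distribution.

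The analysis is restricted to univariate data and to moment conditions without estimated parameters. Theorem 1 concerns convergence in distribution and does not assert convergence of the exact MISE of the GEL-based KDE.

---

# Supplement

## S1 A reduction lemma

Put $\omega_l=n^{-lD/2}+n^{-1/2}\log n$. The following lemma is a version, for the processes (4), of the expansions of Ho and Hsing (1996) and Wu (2003). The second half of its proof is a mixingale argument in the manner of McLeish (1975). In this section $r$ is any positive integer.

**Lemma 1** *Let $a\ge0$ be an integer and let $p\ge2$. Suppose that $\|U_{0,k}\|_{p(r+a)}\le L(1+k)^{-D/2}$ for all $k\ge0$. Let $F(x)=P(x)e^{\mathrm iux}$, where $u\in\mathbb R$ and $P$ is a polynomial of degree at most $r+a$, and put*

$$G=F-\sum_{l<r}\mathrm E[F^{(l)}(X_0)]\,A_l.$$

*If $|\mathrm EF^{(r)}(N_{0,k}+x)|\le B(1+|x|)^a$ for all $x$ and all $k\ge k_0$, then*

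$$\|\mathrm E_nG\|_p\le C\left(n^{-1/2}\|G(X_0)\|_p+B\omega_r\right),$$

*where $C$ depends only on $r,a,p,L,D,k_0$.*

*Proof.* The properties of the $A_l$ give $\mathrm EG^{(l)}(X_0)=0$ for $l<r$, and $G^{(r)}=F^{(r)}$. Fix $k\ge k_0$ and write $U=U_{0,k}$, $\epsilon=L(1+k)^{-D/2}$ and $G_k(x)=\mathrm EG(N_{0,k}+x)$. By independence,

$$\mathrm E[G(X_0)\mid\mathscr F_{-k}]=G_k(U),\qquad \mathrm EG_k^{(l)}(U)=0\quad(l<r).$$

We claim that

$$|G_k^{(r-i)}(x)|\le CB(|x|+\epsilon)^i(1+|x|)^a,\qquad0\le i\le r.$$

For $i=0$ this is the hypothesis. Given the claim for $i-1$, the mean value theorem yields

$$|G_k^{(r-i)}(x)|=\big|\mathrm E[G_k^{(r-i)}(x)-G_k^{(r-i)}(U)]\big|\le CB\,\mathrm E\big[(|x|+|U|+\epsilon)^i(1+|x|+|U|)^a\big].$$

By Hölder's inequality the last expectation is at most $(|x|+2\epsilon)^i(1+|x|+L)^a$, which proves the claim. Taking $i=r$ and applying Hölder's inequality again,

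$$\vartheta(k):=\|\mathrm E[G(X_0)\mid\mathscr F_{-k}]\|_p\le CB(1+k)^{-rD/2},\qquad k\ge k_0.$$

For $k<k_0$ we use $\vartheta(k)\le\|G(X_0)\|_p$.

Let $I$ be the least integer with $2^I\ge n$, and let $G_{t,i}=\mathrm E[G(X_t)\mid\mathscr F_{t-2^i+1}]$. Then

$$G(X_t)=\sum_{i<I}(G_{t,i}-G_{t,i+1})+G_{t,I}.$$

Fix $i<I$ and let $t\le n$ run through one residue class modulo $2^i$. The corresponding variables $G_{t,i}-G_{t,i+1}$ are martingale differences. There are at most $2n/2^i$ of them, each of norm at most $2\vartheta(2^i-1)$. Apply Burkholder's inequality in each of the $2^i$ classes, and the triangle inequality to the terms $G_{t,I}$. This gives

$$\|\mathrm E_nG\|_p\le Cn^{-1/2}\sum_{i\le I}2^{i/2}\vartheta(2^i-1).$$

The result follows because $\sum_{i\le I}2^{i(1-rD)/2}\le C(n^{(1-rD)/2}+\log n)$. ∎

Taking $F=A_l$, $r=l$ and $a=0$ gives $G=A_l$ and $B=1$. Hence, whenever the bound on $U_{0,k}$ holds in $L^{pl}$,

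$$\|Y_l\|_p\le C\omega_l.\tag{S1}$$

## S2 Proof of Theorem 1

Under Assumption 2, Burkholder's inequality gives $\|U_{0,k}\|_p\le C_p(1+k)^{-D/2}$ for every $p$. Put

$$\delta=\omega_J^{1/J},\qquad\epsilon_n=\delta^{J+1}+\omega_{J+1},\qquad f_n=\sum_{l=0}^J(-1)^lY_lf^{(l)}.$$

By (S1), $Y_l=O_p(\delta^l)$ for $l\le J$. Call $l_1+\cdots+l_i$ the *weight* of the monomial $Y_{l_1}\cdots Y_{l_i}$. Every monomial in $W_n$ has weight $J$, so $W_n=O_p(\omega_J)$.

### S2.1 Polynomially weighted sums

For each polynomial $P$,

$$\mathrm E_nP=\int Pf_n+O_p(\omega_{J+1}),\tag{S2}$$

$$\Big\|n^{-1}\sum_tP(X_t)K_h(\cdot-X_t)-K_h*(Pf_n)\Big\|=O_p\big(\omega_{J+1}+(nh)^{-1/2}\big).\tag{S3}$$

To see this, apply Lemma 1 to $F(x)=P(x)e^{\mathrm iux}$ with $r=J+1$, $a=\deg P$, $p=2$ and $k_0=1$. Since $\mathrm EF^{(l)}(X_0)=(-1)^l\int Ff^{(l)}$, we have $\mathrm E_nG=\mathrm E_nF-\int Ff_n$, and $\|G(X_0)\|_2$ is bounded in $u$. Moreover,

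$$\mathrm EF^{(r)}(N_{0,k}+x)=P(-\mathrm i\partial_u)\big[(\mathrm iu)^r\chi_k(u)e^{\mathrm iux}\big].$$

For $k\ge1$, $\chi_k$ is the product of the Schwartz function $\chi_1$ and a characteristic function each of whose derivatives is bounded uniformly in $k$. One may therefore take $B=C/(1+u^2)$, and

$$\mathrm E\Big|\mathrm E_nF-\int Ff_n\Big|^2\le C\big(n^{-1}+\omega_{J+1}^2(1+u^2)^{-2}\big).$$

Setting $u=0$ gives (S2). Multiplying by the squared modulus of the Fourier transform of $K_h$ and integrating gives (S3), by Plancherel's theorem.

The same proof gives (S3) with $|K|$ in place of $K$. By linearity, both statements hold for random polynomials of bounded degree with $O_p(1)$ coefficients.

### S2.2 Lagrange multipliers and implied probabilities

By (S2), $\mathrm E_ng=O_p(\delta)$ and $\mathrm E_ngg^{\mathsf T}\xrightarrow{p}\Omega$, which is positive definite. All moments of $X_0$ are finite and $\delta$ decays polynomially, so $\delta^{1/2}\max_t|g(X_t)|\xrightarrow{p}0$.

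With probability approaching one, the GEL criterion is therefore defined and strictly concave on $|\lambda|\le\delta^{1/2}$, where it satisfies

$$\mathrm E_n\rho(\lambda^{\mathsf T}g)-\rho(0)\le|\lambda||\mathrm E_ng|-c|\lambda|^2,$$

and the right side is negative on the boundary of this ball. By concavity, the global maximiser $\hat\lambda$ is unique and lies inside the ball. Comparison with $\lambda=0$ gives $\hat\lambda=O_p(\delta)$. The $\hat\pi_t$ are then positive, and the first order conditions give

$$\sum_t\hat\pi_tP(X_t)=\int Pf\qquad\text{whenever }\deg P\le q.\tag{S4}$$

Let $v=\hat\lambda^{\mathsf T}g$ and $c_n=\mathrm E_nw(v)=1+O_p(\delta)$. Let $w_J$ be the Taylor polynomial of $w$ of degree $J$ at zero. Uniformly in $t\le n$,

$$|w(v(X_t))-w_J(v(X_t))|\le O_p(\delta^{J+1})(1+X_t^2)^{q(J+1)}.$$

Put $e=w_J(v)f_n-c_nf$. Apply (S3) to $w_J(v)$, and its version with $|K|$ to the Taylor remainder. This gives

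$$\tilde f_\rho-K_h*f=c_n^{-1}K_h*e+O_p\big(\epsilon_n+(nh)^{-1/2}\big).\tag{S5}$$

In the same way, (S2) and (S4) give

$$\int x^le(x)\,dx=O_p(\epsilon_n),\qquad0\le l\le q.\tag{S6}$$

Hence $e-Qe$ is $f$ times a polynomial with $O_p(\epsilon_n)$ coefficients.

### S2.3 The leading term

We show that

$$\|e-W_nb\|=O_p(\epsilon_n).\tag{S7}$$

If $J=1$, then $e=(1+v-c_n)f-Y_1f'-Y_1vf'$. The operator $Q$ annihilates the first term, so $Qe=Y_1b+O_p(\delta^2)$. Since $W_n=Y_1$, (S7) follows from (S6).

Now let $J\ge2$, so that $f'=-\ell f$ and $(J-1)\nu\le q$. Write $(-1)^lf^{(l)}=P_lf$. The recursion $P_{l+1}=\ell P_l-P_l'$ shows that

$$\deg(P_l-\ell^l)\le(l-1)\nu,\qquad l\ge1.\tag{S8}$$

Thus $e=Hf$, where

$$H=w_J(v)(1+\Lambda)-c_n,\qquad\Lambda=\sum_{l=1}^JY_lP_l.$$

Let $\mathcal O(x)$ denote a polynomial of bounded degree whose coefficients are $O_p(x)$. Each of $v$, $c_n-1$, $\Lambda$ and $H$ is $\mathcal O(\delta)$.

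Let $\Phi(y_1,y_2,y_3)$ be the Taylor polynomial of total degree $J$, at the origin, of

$$w^{-1}\Big(\frac{1+y_1+y_2}{1+y_3}\Big).$$

Substituting $y_2=w_J(y_0)(1+y_3)-1-y_1$ in $\Phi$ gives $y_0$ plus monomials of degree at least $J+1$ in $(y_0,y_1,y_3)$. Therefore

$$v=\Phi(c_n-1,H,\Lambda)+\mathcal O(\delta^{J+1}).\tag{S9}$$

Decompose

$$\Phi=\Phi(0,0,y_3)+y_1\Phi_1(y_1,y_3)+y_2\big(1+\Phi_2(y_1,y_2,y_3)\big),$$

where $\Phi_2(0)=0$ and $-\Phi(0,0,y_3)$ is the Taylor polynomial of $\psi(1+y_3)$. Evaluate the first two parts as in (S9) and expand them in monomials of the $Y_l$. There are three kinds of term.

* A monomial of weight at most $J-1$ multiplies a polynomial in $x$ of degree at most $(J-1)\nu\le q$.
* A monomial of weight above $J$, or of weight $J$ with a factor $c_n-1$, contributes $\mathcal O(\delta^{J+1})$.
* By (8) and (S8), the remaining terms of weight $J$ sum to $-W_n\ell^J$ plus a polynomial of degree at most $(J-1)\nu$.

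As $\deg v\le q$, (S9) becomes

$$H\,(1+\mathcal O(\delta))=W_n\ell^J+(\text{a polynomial of degree}\le q)+\mathcal O(\delta^{J+1}).$$

Let $\Pi$ be the orthogonal projection in $L^2(f)$ on the polynomials of degree at most $q$. By (S6), $\Pi H=\mathcal O(\epsilon_n)$. Subtracting from each side its projection, and writing $|H|$ for the largest absolute coefficient of $H$,

$$H=W_n(\ell^J-\Pi\ell^J)+\mathcal O(\delta|H|)+\mathcal O(\epsilon_n).$$

It follows first that $|H|=O_p(\delta^J+\epsilon_n)$, and then that $\delta|H|=O_p(\epsilon_n)$. Since $b=(\ell^J-\Pi\ell^J)f$, this proves (S7).

Finally, $K_h*b\to b$ in $L^2$, $c_n\xrightarrow{p}1$, and $n^{-1/2}\log n=o((nh)^{-1/2})$. Thus (S5) and (S7) imply (9).

### S2.4 Limit distribution

Let $JD<1$ and define

$$Y_l^\circ=n^{-1}\sum_{t=1}^n\ \sum_{0\le j_1<\cdots<j_l}\ \prod_{i=1}^la_{j_i}\varepsilon_{t-j_i}.$$

The non-central limit theorem for multilinear forms states that $(n^{lD/2}Y_l^\circ)_{l\le J}\xrightarrow{d}(Z_l)_{l\le J}$. See Surgailis (1982) and, for joint convergence, Bai and Taqqu (2013, Theorem 3.4).

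As in Avram and Taqqu (1987), $Y_l^\circ$ may be replaced by $Y_l$. Indeed, let $A_l^\varepsilon$ be the Appell polynomials of $\varepsilon_0$. Multiplying generating functions for finite moving averages and passing to the limit in $L^2$ gives

$$A_l(X_t)=\sum_{m=1}^l\ \sum_{\substack{l_1+\cdots+l_m=l\\ l_i\ge1}}\ \sum_{j_1<\cdots<j_m}\ \prod_{i=1}^ma_{j_i}^{l_i}A^\varepsilon_{l_i}(\varepsilon_{t-j_i}).$$

The term $m=l$ averages to $Y_l^\circ$. For fixed $(l_1,\ldots,l_m)$, the inner sum is centred, and its autocovariance at lag $k$ is at most $C\prod_i\sum_j|a_ja_{j+k}|^{l_i}$ in absolute value. If some $l_i\ge2$, this is bounded by $C\sum_ja_j^2a_{j+k}^2$, which is summable in $k$. Hence $Y_l-Y_l^\circ=O_p(n^{-1/2})$, and $n^{JD/2}W_n\xrightarrow{d}W$ by the continuous mapping theorem.

A non-constant element of a finite sum of Wiener chaoses has a density (Shigekawa, 1980). It is therefore enough to show that the $J$-th chaos component of $W$ is non-zero, which is clear for $J=1$.

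For $J\ge2$, the product formula shows that the kernel of this component is a positive multiple of $\varphi_J$ plus a linear combination of symmetrised products $\varphi_{l_1}\otimes\cdots\otimes\varphi_{l_m}$, with $m\ge2$ and $\sum_il_i=J$. Evaluate it at $x_i=1/2-\epsilon y_i$, where $y_i\in[2i,2i+1]$. As $\epsilon\to0$, a change of variable gives, uniformly in $y$ and in the choice of distinct arguments,

$$\varphi_1=O(1),\qquad \varphi_l\asymp\epsilon^{1-l\beta}\quad(l\ge2).$$

Here we used $1/2<\beta<1$. In particular $\varphi_l=O(\epsilon^{\beta-l\beta})$ for all $l\ge1$, so each product is $O(\epsilon^{2\beta-J\beta})=o(\epsilon^{1-J\beta})$. The term $\varphi_J$ dominates, and the kernel is non-zero on a set of positive measure.

The last assertion of the theorem now follows from (9). ∎

## S3 Proof of Theorem 2

Let $\Gamma(z)=\sum_{l<r}\gamma_lz^l$, $Y_*(z)=\sum_{l<r}Y_lz^l$ and $\hat\chi(u)=n^{-1}\sum_te^{\mathrm iuX_t}$. The Fourier transform of $\check f$ is $\check\chi(u)=\kappa(\hat hu)\Gamma(\mathrm iu)\hat\chi(u)$. Define

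$$S(u)=\hat\chi(u)-\chi(u)Y_*(\mathrm iu).$$

Then

$$\check\chi-\chi=\kappa(\hat hu)\Gamma(\mathrm iu)S+\kappa(\hat hu)\big(\Gamma(\mathrm iu)Y_*(\mathrm iu)-1\big)\chi+\big(\kappa(\hat hu)-1\big)\chi.$$

Since $|Y_l|\le\Delta^l$ for $l<r$, the recursion for $\gamma_l$ gives $|\gamma_l|\le(2\Delta)^l$. By construction, $\Gamma Y_*-1$ has no terms of degree below $r$. Wherever $\kappa(\hat hu)\ne0$ we have $\Delta|u|\le1$ and $|u|\le1/h_0$, and hence

$$|\Gamma(\mathrm iu)|\le C,\qquad|\Gamma(\mathrm iu)Y_*(\mathrm iu)-1|\le C(\Delta|u|)^r.$$

For all $u$,

$$|1-\kappa(\hat hu)|\le1\{\hat h|u|>1/2\}\le(2h_0|u|)^s+(2\Delta|u|)^r.$$

Plancherel's theorem, Assumption 1(c) and $r\le s$ now give the pathwise bound

$$\|\check f-f\|^2\le C\Big(\int_{|u|\le1/h_0}|S(u)|^2du+\Delta^{2r}+h_0^{2s}\Big).\tag{S10}$$

Apply Lemma 1 with $F(x)=e^{\mathrm iux}$, $a=0$ and $p=2$. Then $\mathrm E_nG=S(u)$, one may take $B=|u|^r|\chi_{k_0}(u)|$, and $\|G(X_0)\|_2\le1+C(1+|u|)^{r-1}|\chi(u)|$. Consequently

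$$\mathrm E|S(u)|^2\le C\big(n^{-1}+\omega_r^2(1+u^2)^r|\chi_{k_0}(u)|^2\big).$$

The integral in (S10) therefore has expectation at most $C((nh_0)^{-1}+\omega_r^2)$. By (S1) with $p=2r/l$,

$$\mathrm E\Delta^{2r}\le\sum_{1\le l<r}\mathrm E|Y_l|^{2r/l}\le C\sum_{1\le l<r}\omega_l^{2r/l}\le C\omega_r^2.$$

The theorem follows, because $(nh_0)^{-1}=h_0^{2s}=n^{-2s/(2s+1)}$ and $\omega_r^2\le C(n^{-rD}+n^{-2s/(2s+1)})$. ∎

## S4 Proof of Theorem 3

It suffices to obtain each of the two terms separately. Constants in this section depend only on $q$ and $s$.

### S4.1 The long-memory term

*The processes.* Let $\delta=c_0n^{-D/2}$, with $c_0\le1/2$ small, and let $\alpha=\delta^{s+1/2}$. Let $V_t$ be i.i.d. with density $(1-\alpha)\phi+\alpha\phi_\delta$, so that its characteristic function is

$$\chi_V(u)=(1-\alpha)e^{-u^2/2}+\alpha e^{-\delta^2u^2/2}.$$

Both $\|V_0\|_{2s}$ and $\int(1+u^2)^s\chi_V^2$ are bounded by constants depending only on $s$.

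For $\theta$ in the unit sphere of $\mathbb R^{q+1}$, let $\zeta_{t,l}$, $t\in\mathbb Z$, $1\le l\le q+1$, be Poisson variables with means $(1+\theta_l)/n$. Take them independent of each other and of the $V_t$. Define

$$X_t=V_t+\delta\sum_{j=0}^{n-1}\sum_{l=1}^{q+1}l\,\zeta_{t-j,l},$$

and let $f_\theta$ be its marginal density.

This process has the form (4), with $|\mu|\le C\delta$ and $|\chi_{k_0}|\le\chi_V$, and all its moments are finite. For $k\ge n$, $U_{0,k}=0$. For $1\le k<n$, $U_{0,k}/\delta$ is a fixed linear combination of centred Poisson variables with means at most 2. For small $c_0$, therefore,

$$\|U_{0,k}\|_{2s}\le C\delta\le n^{-D/2}\le(1+k)^{-D/2}.$$

Similarly $\|U_{0,0}\|_{2s}\le\|V_0\|_{2s}+1$. Thus the process belongs to $\mathscr P_\infty$ if $L\ge L_0(s)$.

*Matching the moment conditions.* The map $\theta\mapsto\int gf_\theta\in\mathbb R^q$ is continuous, since it is a uniformly convergent series in the Poisson probabilities. By the Borsuk–Ulam theorem, used here as in the theory of widths (Pinkus, 1985), there is a $\theta$ with

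$$\int gf_\theta=\int gf_{-\theta}.$$

For $q=0$ take $\theta=1$. The estimator receives the same side information under $\theta$ and $-\theta$.

Under either parameter, all the $\zeta_{t,l}$ with $2-n\le t\le n$ vanish with probability at least $e^{-4(q+1)}$. This event is independent of the $V_t$, and on it the sample is $(V_1,\ldots,V_n)$. For any $T\in L^2$, $\|T-f_\theta\|^2+\|T-f_{-\theta}\|^2\ge\|f_\theta-f_{-\theta}\|^2/2$. Hence

$$\mathrm E_\theta\|T_n-f_\theta\|^2+\mathrm E_{-\theta}\|T_n-f_{-\theta}\|^2\ge\tfrac12e^{-4(q+1)}\|f_\theta-f_{-\theta}\|^2.\tag{S11}$$

*Separation.* Put $\Theta(y)=\sum_l\theta_l(e^{\mathrm ily}-1)$. The Fourier transform of $f_\theta-f_{-\theta}$ at $u=y/\delta$ is

$$2\chi_V(y/\delta)\exp\Big(\sum_l(e^{\mathrm ily}-1)\Big)\sinh\Theta(y).$$

Choose $\epsilon_0\le1/(q+2)$, depending only on $q$, so that $|\Theta|\le1$ on $[0,(q+2)\epsilon_0]$. On this interval $|\sinh\Theta|\ge|\Theta|/2$. The exponential factor has modulus at least $e^{-2(q+1)}$, so

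$$\|f_\theta-f_{-\theta}\|^2\ge\frac c\delta\int_0^{(q+2)\epsilon_0}\chi_V(y/\delta)^2|\Theta(y)|^2dy.\tag{S12}$$

Now $\Theta$ is a polynomial of degree at most $q+1$ in $e^{\mathrm iy}$, and the $\theta_l$ are among its coefficients. For $0<\epsilon\le\epsilon_0$, the $q+2$ points $e^{\mathrm i(y+j\epsilon)}$, $0\le j\le q+1$, are at least $\epsilon/2$ apart. Lagrange interpolation at these points gives

$$1=|\theta|^2\le C\epsilon^{-2(q+1)}\sum_{j=0}^{q+1}|\Theta(y+j\epsilon)|^2.$$

Integrating over $y\in[0,\epsilon]$,

$$\int_0^{(q+2)\epsilon}|\Theta(y)|^2dy\ge c\,\epsilon^{2q+3}.\tag{S13}$$

Take $c_0\le\epsilon_0$, and use (S13) in (S12) in two ways.

* With $\epsilon=\delta$ and $\chi_V(y/\delta)\ge\frac12e^{-(q+2)^2/2}$ on $[0,(q+2)\delta]$, the right side of (S12) is at least $c\delta^{2(q+1)}$.
* With $\epsilon=\epsilon_0$ and $\chi_V(y/\delta)\ge\alpha e^{-1/2}$ on $[0,1]$, it is at least $c\alpha^2/\delta=c\delta^{2s}$.

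Therefore $\|f_\theta-f_{-\theta}\|^2\ge c\delta^{2r}$, and (S11) gives the lower bound $cn^{-rD}$.

### S4.2 The smoothing term

Let $m=\lceil n^{1/(2s+1)}\rceil$. Divide $[0,1]$ into $m$ equal cells, and each cell into $q+2$ equal subcells. In each subcell place a translated and dilated copy of a fixed non-zero smooth function supported in $(0,1)$.

In cell $i$, choose a linear combination $b_i$ of these copies, with a coefficient vector of unit length, such that $\int b_i=0$ and $\int gb_i=0$. This is possible because there are $q+1$ homogeneous equations in $q+2$ unknowns. Then $\sup|b_i|\le C$, $\|b_i\|^2\asymp m^{-1}$ and $\|b_i^{(s)}\|^2\le Cm^{2s-1}$.

For small $c_1$, the functions

$$f_\sigma=\phi+c_1m^{-s}\sum_{i=1}^m\sigma_ib_i,\qquad\sigma\in\{-1,1\}^m,$$

are densities with $f_\sigma\ge\phi/2$. They all have the same value of $\int gf_\sigma$, and the corresponding i.i.d. processes belong to $\mathscr P_\infty$ for $L\ge L_0(s)$.

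If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the laws of the two samples is at most $Cc_1^2nm^{-2s-1}\le1$. The squared $L^2$ distance between the two densities is of order $m^{-2s-1}$ and arises from that cell alone. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a maximal risk of at least $c\,m\cdot m^{-2s-1}\ge cn^{-2s/(2s+1)}$. ∎

## S5 Examples 2 and 3

### S5.1 Normal density with known mean

Expanding (8) gives $\psi(1+y)=y-k_\rho y^2+O(y^3)$, whence $W=Z_2-k_\rho Z_1^2$. For some $c_D>0$,

$$c_a^2\int(t-x)_+^{-\beta}(t'-x)_+^{-\beta}dx=c_D|t-t'|^{-D}.$$

Put

$$d_l=\int_0^1\!\!\int_0^1|t-t'|^{-lD}dt\,dt',\qquad\tau=\int_0^1\Big(\int_0^1|t-t'|^{-D}dt'\Big)^2dt.$$

The isometry and the product formula give $\mathrm EZ_2^2=c_D^2d_2/2$, $\mathrm EZ_2Z_1^2=c_D^2\tau$ and $\mathrm EZ_1^4=3c_D^2d_1^2$. Thus

$$\mathrm EW^2=c_D^2\big(d_2/2-2k_\rho\tau+3k_\rho^2d_1^2\big).$$

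Jensen's inequality gives $\tau\ge d_1^2$. The inner integral in $\tau$ is at most $2^D/(1-D)$, and $d_1=2/((1-D)(2-D))$. Therefore, for $D<1/2$,

$$1\le\tau/d_1^2\le2^D(1-D/2)\le3\sqrt2/4.$$

Comparing $k_\rho=1/2$, $0$ and $1$ yields (10). The minimiser is $k_\rho=\tau/(3d_1^2)\in[1/3,\sqrt2/4]$.

### S5.2 Non-normal density with known mean

Here $J=1$ and $b=-f'-(x-\mu)f/\sigma^2$. By (9), and by (S3) with $P=1$,

$$\tilde f_\rho-f=Y_1b+o_p(n^{-D/2}),\qquad\hat f-f=-Y_1f'+o_p(n^{-D/2}).$$

Since $n^{D/2}Y_1$ has a non-degenerate normal limit, the ratio in (11) converges in probability to $\|b\|^2/\|f'\|^2$. Integration by parts gives $2\int(x-\mu)ff'=-\|f\|^2$, so

$$\|b\|^2=\|f'\|^2+\sigma^{-2}\big(C_{ivar}-\|f\|^2\big),$$

which proves (11).

For the density $0.9\phi(x)+0.1\phi_\varsigma(x-3)$, the ratio $C_{ivar}/\|f\|^2$ tends to $2.7^2/1.71>1$ as $\varsigma\to0$. Fix a small $\varsigma$ and let $\mu+a_0\varepsilon_0$ have this density. Put $a_j=c_aj^{-\beta}$ for $j\ge1$. As $c_a\to0$, the marginal density of $X_0$ converges to the mixture in $L^2((1+x^2)dx)$, and its variance converges to that of the mixture. Hence $C_{ivar}>\|f\|^2$ for all sufficiently small $c_a>0$.
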